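# Preserving Transformations of CRFs with Fourth Order Cliques: Two Short Proofs

Claude

*Autonomous unpublished manuscript*

## Abstract

*This paper concerns the limits of rewriting higher order energies as second order ones. Ramalingam, Kohli, Alahari and Torr showed that, unless P = NP, no polynomial time transformation from boolean functions of order $k\ge 4$ to second order functions preserves both submodularity and non-submodularity. Their proof quotes the hardness of recognizing submodular quartic functions. We prove the same theorem directly from maximum cut, with one formula and no estimates. We also give a short proof of its unconditional counterpart, due to Živný, Cohen and Jeavons: some submodular function of four variables cannot be obtained from a submodular second order function by minimizing over auxiliary variables. Their exhaustive verification is replaced by a few unions and intersections of minimum cuts.*

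## 1. Introduction

A submodular boolean energy of order two can be minimized with a single st-mincut [7]. Auxiliary variables extend the method to order three [2, 10], and boolean encodings extend it to submodular pairwise multi-label energies [15]. Ramalingam *et al.* [13] combined these ideas for conditional random fields (CRFs) with larger cliques. They also identified a barrier at order four. Unless P = NP, a polynomial time transformation to order two cannot preserve both submodularity and its failure.

The work in their proof is done by a quoted lemma, which says that recognizing submodularity at order four is co-NP-complete. Gallo and Simeone [5] obtained this from quadratic 0-1 minimization, and Crama [3] from the partition problem. These are the closest proofs known to us, and they remain the references in the recent account of Deza and Hall [4].

Živný, Cohen and Jeavons [17] later found a barrier that needs no complexity assumption. It applies to transformations that reproduce the energy by minimizing over auxiliary variables. Their proof tabulates a map from $\{0,1\}^5$ to itself, and checks exhaustively that it preserves the number of ones and never increases Hamming distance.

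**Our approach:** Both results are known, and our contribution lies in their proofs:

- A direct proof of the theorem of [13], for every $k\ge4$. Its only input from complexity theory is the NP-completeness of maximum cut. All but one term of our energy is submodular by inspection, so there are no compensating terms to choose or bound.
- A proof of the non-representability theorem of [17] that needs no tabulated map and no exhaustive check.

**Overview of the paper:** §2 fixes notation and §3 defines the two kinds of transformation. The theorem of [13] is proved in §4. The unconditional result is proved independently in §5, and carried over to multi-label energies in §6. The scope of the results is discussed in §7.

## 2. Notation and Preliminaries

Write $\mathbb{B}=\{0,1\}$ and $\bar x=1-x$. A function $f:\mathbb{B}^n\to\mathbb{R}$ is given by its multi-linear polynomial. We write $\mathcal{F}^k$ for the functions of degree at most $k$.¹ A labelling is identified with the set of variables equal to 1.

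### 2.1. Submodular functions

The *gap* of $f$ at two sets is

$$D_f(X,Y)=f(X)+f(Y)-f(X\cup Y)-f(X\cap Y). \tag{1}$$

The function is *submodular* if no gap is negative, and $\mathcal{F}^k_s$ denotes the submodular members of $\mathcal{F}^k$. The derivative in a variable $p$ is $\Delta_pf=f|_{p=1}-f|_{p=0}$. We use the usual equivalent form of the definition [11, Proposition 2.1]: $f$ is submodular if and only if

$$\Delta_p\Delta_q f\le 0\quad\text{at every labelling, for all distinct variables } p,q. \tag{2}$$

### 2.2. Second order functions

For $g\in\mathcal{F}^2$, the derivative $\Delta_p\Delta_qg$ is the coefficient of $pq$. Hence $g$ is submodular exactly when none of its quadratic coefficients is positive.

> ¹ If the degree is required to be exactly $k$, subtract a product of $k$ new variables from the functions constructed below. By (2) this does not affect submodularity. Setting the new variables to 0 recovers the original function.

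## 3. Problem Statement

Following [13], a map $\mathcal{T}:\mathcal{F}^k\to\mathcal{F}^2$ is *preserving* if

$$f\in\mathcal{F}^k_s\iff\mathcal{T}(f)\in\mathcal{F}^2_s. \tag{3}$$

No other relation between $f$ and $\mathcal{T}(f)$ is assumed. In [13], polynomial time means that the polynomial $\mathcal{T}(f)$ is produced in $O(n^k)$ steps. We allow any polynomial in the length of the input, with rational coefficients written in binary.

A function $f$ is *graph representable* [10] if some $g\in\mathcal{F}^2_s$, with any finite number of auxiliary variables $\mathbf{z}$, satisfies

$$f(\mathbf{x})=\min_{\mathbf{z}}g(\mathbf{x},\mathbf{z})\quad\text{for all }\mathbf{x}. \tag{4}$$

We consider two questions for $k\ge4$:

1. Is there a polynomial time preserving transformation on $\mathcal{F}^k$? (See §4.)
2. Is every member of $\mathcal{F}^k_s$ graph representable? (See §5.)

## 4. Preserving Transformations

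Let $\mathcal{G}=(\mathcal{V},\mathcal{E})$ be a simple undirected graph. A labelling $\mathbf{x}\in\mathbb{B}^{\mathcal{V}}$ leaves the edge $ij$ *uncut* if $x_i=x_j$. Given $\mathcal{G}$ and an integer $1\le r\le|\mathcal{E}|$, it is NP-complete to decide whether some labelling leaves fewer than $r$ edges uncut. This is the unweighted maximum cut problem [6].

**Theorem 1** ([13]) *Let $k\ge4$. If a preserving transformation $\mathcal{T}:\mathcal{F}^k\to\mathcal{F}^2$ works in polynomial time, then P = NP.*

**Proof** Given $\mathcal{G}$ and $r$, take two new variables $u,v$ and put

$$f=r\,uv-\sum_{ij\in\mathcal{E}}\big(u\,v\,x_i\,x_j+\bar u\,\bar v\,\bar x_i\,\bar x_j\big). \tag{5}$$

Differentiating either product in the sum in two distinct variables gives zero or the product of its other two factors. (In the complemented product the two minus signs cancel.) The result is never negative. Thus $f$ satisfies (2) for every pair of variables other than $\{u,v\}$. For that pair,

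$$\Delta_u\Delta_vf=r-\sum_{ij\in\mathcal{E}}(x_ix_j+\bar x_i\bar x_j)=r-\#\{\text{edges left uncut by }\mathbf{x}\}. \tag{6}$$

So some labelling leaves fewer than $r$ edges uncut exactly when $f$ is not submodular. By (3), this happens exactly when $\mathcal{T}(f)$ has a positive quadratic coefficient. Since (5) expands into $O(|\mathcal{E}|)$ monomials, computing $\mathcal{T}(f)$ and reading its signs decides maximum cut in polynomial time. ∎

In the language of CRFs, (5) consists of one repulsive pairwise term and one higher order Potts potential [9] for each edge. That potential rewards the clique $\{u,v,x_i,x_j\}$ for taking a single label.

**What has been removed:** The idea of placing a hard quadratic problem inside a second derivative belongs to the earlier hardness results [3, 5].² For a general quadratic $Q$, the direct construction starts from $uv\,Q(\mathbf{x})$. This has the desired derivative in $u,v$, but other derivatives, such as $v\,\Delta_{x_i}Q$, can be positive. One must then bound those derivatives, add negative pairwise terms with a sufficiently large weight, and check each kind of pair.

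These steps are absent from our proof. Attaching $x_ix_j$ to $uv$ and $\bar x_i\bar x_j$ to $\bar u\bar v$ makes each fourth order term submodular on its own. One sign observation then covers all the other pairs.

> ² Our description of the source problems of [3, 5] follows [4]. The comparison made here is with the general quadratic construction as we describe it, and is not a line by line comparison with those two papers.

## 5. Graph Representable Functions

We abbreviate subsets of $N=\{1,2,3,4\}$ by listing their elements, so that $13$ means $\{1,3\}$. Define

$$\Theta(A)=\begin{cases}0&A=\emptyset,\\ 4&A=34,\\ \min(|A|+1,\,4)&\text{otherwise.}\end{cases} \tag{7}$$

This is the Vámos polymatroid. Up to an affine term and the names of the variables, it is also the example used in [17].

**Submodularity of $\Theta$:** Without the exception at $34$, the values on sets of size $0,\dots,4$ would be $0,2,3,4,4$. For distinct $p,q\notin A$, the second derivative

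$$\Theta(A\cup\{p,q\})-\Theta(A\cup\{p\})-\Theta(A\cup\{q\})+\Theta(A)$$

would then be $-1,0,-1$ for $|A|=0,1,2$ respectively. Adding 1 to the value at $34$ can increase it only when $|A|$ is 0 or 2, and only by 1. Hence (2) holds.

**Tight pairs:** Call $(A,B)$ *tight* if $D_\Theta(A,B)=0$. Nested pairs are tight, and so are

$$(12,13),\quad(12,23),\quad(13,23),\quad(14,24),\quad(3,4). \tag{8}$$

The first four have gap $3+3-4-2$, and the last has gap $2+2-4-0$. In contrast, $D_\Theta(1,2)=2+2-3-0=1$.

Beyond submodularity, we need only one property of second order functions.

**Lemma 1** *If $g\in\mathcal{F}^2_s$, then $D_g(W\cap X,\,W\cap Y)\le D_g(X,Y)$ for all sets $W,X,Y$.*

**Proof** Let $-w_{pq}\le0$ be the coefficient of $pq$ in $g$. Constant and linear terms cancel in (1). So does the term in $pq$, unless one of its variables lies in $X\setminus Y$ and the other in $Y\setminus X$. Therefore

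$$D_g(X,Y)=\sum_{p\in X\setminus Y}\ \sum_{q\in Y\setminus X}w_{pq}.$$

Intersecting with $W$ only removes summands. ∎

**Theorem 2** ([17]) *The submodular function $\Theta$ is not graph representable.*

**Proof** Suppose that $g\in\mathcal{F}^2_s$ represents $\Theta$. Call a set $X$ of variables of $g$ *optimal* (for $A$) if $X\cap N=A$ and $g(X)=\Theta(A)$. By (4), each $A\subseteq N$ has an optimal set, and $g(X)\ge\Theta(X\cap N)$ for all $X$. So if $X,Y$ are optimal for $A,B$, then

$$0\le D_g(X,Y)\le D_\Theta(A,B), \tag{9}$$

with equality on the right exactly when $X\cup Y$ and $X\cap Y$ are both optimal. In particular, both are optimal when $(A,B)$ is tight.

Taking $A=B$ shows that the union $Z_A$ of all optimal sets for $A$ is optimal. If $A\subseteq B$, then $Z_A\cup Z_B$ is optimal for $B$, so $Z_A\subseteq Z_B$. It follows that

$$Z_A\cap Z_B=Z_{A\cap B}\quad\text{for every tight pair }(A,B), \tag{10}$$

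because the left side is optimal for $A\cap B$ and contains the right side.

We now evaluate $D_g(Z_1,Z_2)$ in two ways. By (10), $Z_1=Z_{12}\cap Z_{13}$ and $Z_2=Z_{12}\cap Z_{23}$. Lemma 1 and (9) give

$$D_g(Z_1,Z_2)\le D_g(Z_{13},Z_{23})=0. \tag{11}$$

On the other hand, $Z_1\cup Z_2=Z_{12}\cap(Z_{13}\cup Z_{23})$ is optimal, since $(13,23)$ and $(12,123)$ are tight. The set $Z_1\cap Z_2$ is optimal too, since

$$Z_\emptyset\subseteq Z_1\cap Z_2\subseteq(Z_{13}\cap Z_{23})\cap(Z_{14}\cap Z_{24})=Z_3\cap Z_4=Z_\emptyset.$$

The equality case of (9) gives $D_g(Z_1,Z_2)=D_\Theta(1,2)=1$, contradicting (11). ∎

**Sources of the ideas:** The nesting of the sets $Z_A$ is standard [16], and the monotonicity of auxiliary variables is central to [14]. The set $Z_1\cap Z_2$ plays the part of the common subspace in the proof of Ingleton's inequality [8], which shows that the Vámos matroid is not linear. Bao *et al.* [1] proved that inequality for min-cut functions of hypergraphs, also by means of a tabulated map.

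## 6. Application: Multi-label Energies

Let $\mathcal{L}=\{1,\dots,l\}$ with $l\ge2$. Submodularity on $\mathcal{L}^n$ is defined as in §2.1, with coordinatewise maximum and minimum in place of union and intersection. For a boolean function $f$, put

$$E_f(\mathbf{y})=f(\{i:y_i=1\}).$$

The map $\mathbf{y}\mapsto\{i:y_i=1\}$ is onto, and it takes minima to unions and maxima to intersections. Hence $E_f$ is submodular exactly when $f$ is, and it has the same cliques. A polynomial time preserving transformation for $l$-label energies of order $k\ge4$ would thus give one for $\mathcal{F}^k$, and imply P = NP.

Theorem 2 carries over under the battleship encoding used in [13], where bit $a\in\{1,\dots,l-1\}$ of a label $y$ equals 1 exactly when $y\le a$. Suppose that some $g\in\mathcal{F}^2_s$, minimized over its auxiliary variables, agreed with $E_\Theta$ on all encoded labellings. Fix every bit except the first of each label to 1, which restricts the labels to $\{1,2\}$. The resulting function lies in $\mathcal{F}^2_s$ and represents $\Theta$, which is impossible.

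## 7. Discussion

**The complexity assumption:** With polynomial time understood as in §3, the conclusion of Theorem 1 is the best possible. A negative gap certifies non-submodularity. So if P = NP, one can decide submodularity on $\mathcal{F}^k$ in polynomial time and output $-x_1x_2$ or $x_1x_2$ accordingly. This is a preserving transformation.

**Submodular inputs only:** Theorem 1 uses both directions of (3). Theorem 2 also covers transformations that need only handle submodular inputs, whatever their running time, provided they reproduce every value as in (4). Neither theorem excludes a transformation of submodular inputs that keeps only the minimum value, since that value can be computed in polynomial time [12]. Finally, [17] characterizes all graph representable functions of four variables, and we have not reproved that characterization.
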